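# A PRIOR-FREE STOPPING RULE FOR SEQUENTIAL CLINICAL TRIALS WITH A RANDOM HORIZON

Claude

*Autonomous unpublished manuscript*

## Summary

Two treatments are compared on pairs of patients until one of them is chosen for all who remain. The number of patients is random, with an arbitrary distribution of finite mean. A stopping rule is described which uses no prior. It is a sequential randomization test that spends its significance level at the rate at which the patients are expected to be used up.

For every horizon distribution and every parameter value, its risk is at most $C$ times the optimal risk of a statistician who knows everything except which treatment is which. The factor $C$ is an explicit ratio of two information numbers. It equals 4 in the Brownian model, and lies between 4 and 4.85 for dichotomous responses with odds ratios up to 10. There is no remainder term, and no rule can reduce the factor. It follows that two-point symmetric priors determine the Bayes risk of every exchangeable prior, up to the same sharp factor.

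*AMS subject classifications*: Primary 60G40, 62C10, 62L05, 62L10.

*Key words and phrases*: Clinical trials, random horizon, optimal stopping, spending function, randomization test, oracle inequality.

## 1. Introduction.

In the model of Anscombe (1963), patients are randomized in pairs during a *testing phase*. All later patients receive the apparently better treatment during a *utility phase*. The risk is the expected loss of response caused by use of the inferior treatment. To find the optimal time to stop testing, one must supply two things that are hard to know: the number of patients, and a prior for the treatment effects.

Simons, in *A random horizon model for sequential clinical trials*, addressed the first difficulty by letting the number $M$ of pairs be random. He solved the problem exactly when $M$ is geometric and the prior for the success probabilities is concentrated on two symmetric points $(a,b)$ and $(b,a)$. He expected this special case to be informative about the general one, but left open how far this is so. A two-point prior represents a great deal of knowledge, since only the direction of the effect is in doubt. How much is lost without that knowledge, and what rule should then be used?

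Both questions are answered here for every distribution of $M$ with finite mean. Let

$$H(n)=E(M\wedge n)/E(M)$$

be the share of the expected patient population contained in the first $n$ pairs. The rule is this: *run a sequential randomization test which, if the treatments are equivalent, stops before the $n$-th pair with probability $H(n)$.* Theorem 2 shows that its risk never exceeds $C$ times the optimal risk for the two-point prior containing the truth. For moderate effects $C$ is close to 4. Theorem 3 shows that $C$ is best possible.

The closest earlier work is as follows. For normal responses and a fixed horizon, Anscombe proposed stopping when the nominal two-sided $p$-value falls below the fraction of patients already used. Lai, Levin, Robbins and Siegmund (1980) proved this asymptotically optimal, and Chernoff and Petkau (1981) studied the Bayes rule for normal priors. Jobjörnsson and Christensen (2018) treated general priors and random horizons by free-boundary methods, one prior at a time.

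Garivier, Kaufmann and Lattimore (2016) considered normal responses of unit variance, a fixed difference $\Delta$ and a fixed horizon $T\to\infty$. They showed that the best attainable risk is asymptotically $\Delta^{-1}\log T$ when $\Delta$ is known, and $4\Delta^{-1}\log T$ when it is not. Thus the number 4 is known as a limit. Their finite-horizon bound for unknown $\Delta$ has a remainder of order $\Delta^{-1}\sqrt{\log(T\Delta^2)}$. What is new here is that the limiting ratio is an exact bound, for all effect sizes and all horizon distributions. It is achieved by one rule for dichotomous, normal, Poisson and many other responses.

Spending functions are due to Lan and DeMets (1983), and permutation versions were developed by Mehta, Patel, Senchaudhuri and Tsiatis (1994). The contribution here is the choice of $H$ and the proof of its efficiency. An exact competitive ratio for random horizons was obtained by Sellke and Valiant (2026) for the number of mistakes of Thompson sampling. That procedure uses the prior and never commits to a treatment.

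Section 2 sets up the model. Section 3 defines the rule and bounds its risk. Section 4 contains the main theorem and its converse, and Section 5 treats Brownian responses.

## 2. General mathematical formulation.

Let the responses $(X_j,X_j')$, $j\ge1$, be independent pairs with law $P$. Put $Y_j=X_j-X_j'$ and $k_n=Y_1+\cdots+Y_n$. Write $\bar P$ for the law of $(X',X)$. Let $\mathcal P$ be the class of laws for which $Y$ is integrable, is not almost surely zero, and

$$dP/d\bar P=e^{2\alpha Y}\quad\text{for some }\alpha\neq0. \tag{1}$$

Independent responses from any one-parameter natural exponential family satisfy (1), with $2\alpha$ the difference of the natural parameters. The family need not be known, so normal responses with a common unknown variance are included. Dependence within pairs is also allowed. In Simons's model the responses are independent and dichotomous, with success probabilities $a,b\in(0,1)$, and $e^{2\alpha}=a(1-b)/\{b(1-a)\}$ is the odds ratio. The first treatment is the better one when $\alpha>0$. Set $\Delta=|E(Y)|$.

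The horizon $M$ is a nonnegative integer, independent of the responses, with $0<E(M)<\infty$. One may therefore imagine an unlimited supply of pairs. A *rule* is a possibly randomized stopping time $\sigma\in\{0,1,\ldots,\infty\}$, together with a choice of treatment at time $\sigma$. Its risk, the "expected successes lost" in the dichotomous case, is

$$R(\sigma,P)=\Delta\, E\sum_{n<M}L_n,\qquad L_n=P(\sigma>n)+2P(\sigma\le n,\text{ wrong choice}). \tag{2}$$

The benchmark is the Bayes risk for the two-point symmetric prior:

$$R^*(P)=\inf_\sigma\tfrac12\{R(\sigma,P)+R(\sigma,\bar P)\}.$$

This is the quantity that Simons evaluated for geometric $M$.

Let $P_0=(P+\bar P)/2$, so that $dP/dP_0=e^{\alpha Y}/\cosh\alpha Y=1+\tanh\alpha Y$. Put

$$K(u)=2u\tanh u,\qquad i(u)=u\tanh u-\log\cosh u .$$

The Kullback–Leibler numbers of $P$ relative to $\bar P$ and to $P_0$, and their ratio, are

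$$J=E\,K(\alpha Y),\qquad I=E\,i(\alpha Y),\qquad C=C(P)=J/I. \tag{3}$$

The following elementary facts will be needed:

$$\tfrac12\tanh^2u\le i(u),\qquad (1-\operatorname{sech}u)\log2\le i(u)\le1-\operatorname{sech}u,\qquad 4i(u)\le K(u). \tag{4}$$

All the functions are even and vanish at 0, and $i'(u)=u\operatorname{sech}^2u$. The first inequality follows from $\tanh u\le u$ for $u\geq0$. The ratio of the derivatives of $i(u)$ and $1-\operatorname{sech}u$ is $u/\sinh u$, which decreases. Hence the ratio of these functions decreases, from 1 to $\log2$. Likewise $K'/i'=2+u^{-1}\sinh2u$, so $K/i$ increases from 4. In particular, $C\ge4$ and $0<I<1$.

For dichotomous responses, $C$ depends only on the odds ratio:

$$C(\alpha)=\frac{2\alpha\tanh\alpha}{\alpha\tanh\alpha-\log\cosh\alpha}=4+\tfrac23\alpha^2+O(\alpha^4)\quad(\alpha\to0).$$

**TABLE 1**

| Odds ratio | 1.5 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
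| $C$ | 4.03 | 4.08 | 4.20 | 4.42 | 4.85 |

By symmetry, the proofs may assume $\alpha>0$. They use the notation

$$\rho_n=\prod_{j\le n}\operatorname{sech}\alpha Y_j,\qquad \Lambda_n=\rho_ne^{\alpha k_n},\qquad V_n=\alpha|k_n|,\qquad y_n=1-\tanh V_n .$$

Here $\Lambda_n$ is the likelihood ratio of $P$ to $P_0$. The *leader* at time $n$ is the treatment indicated by the sign of $k_n$, with ties settled by a fair coin. Under the two-point prior, $y_n/2$ is the posterior probability that the leader is inferior. By (4),

$$E(\rho_n)\le(1-I)^n. \tag{5}$$

## 3. The spending rule.

Let $\mathcal U$ be the $\sigma$-field generated by all the unordered pairs $\{X_j,X_j'\}$. It has the same law under $P$, $\bar P$ and $P_0$. Under $P_0$, given $\mathcal U$, the signs of the nonzero $Y_j$ are independent and fair. This conditional law involves no unknown parameter. Put

$$h_n=H(n+1)-H(n)=P(M>n)/E(M),\qquad n\ge0.$$

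The *spending rule* $\tau$ is defined recursively for $n=0,1,\ldots$. If testing has not yet stopped, it stops when $|k_n|>c_n$ and continues when $|k_n|<c_n$. When $|k_n|=c_n$, it stops with probability $\pi_n$. The quantities $c_n\ge0$ and $\pi_n\in[0,1]$ are functions of $|Y_1|,\ldots,|Y_n|$, chosen so that

$$P_0(\tau=n\mid\mathcal U)=h_n. \tag{6}$$

This is possible because the conditional probability of reaching time $n$ is $1-H(n)\ge h_n$. On stopping, the leader is chosen.

For dichotomous responses the computation is a forward recursion on at most $2n+1$ values of $k_n$. Since (6) holds whenever the treatments are exchangeable, $H(\tau+1)$ is an exact $p$-value. The small chance of stopping at $n=0$ only simplifies the formulas. A stop at a tie can always be postponed without increasing the risk.

**Theorem 1.** *Let $P\in\mathcal P$. Then $R(\tau,P)\le\Delta E(M)$. Moreover, for $0<x\le1$ and $A=\log(1/x)+x/2$,*

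$$R(\tau,P)\le\Delta\,E\Big\{xM+M\wedge\frac AI+M\wedge\frac{\log2}I\Big\}. \tag{7}$$

**Proof.** Let $S$ be an event that is determined by time $n$ and is unchanged when all signs are reversed. Since $\Lambda_n$ is also the conditional likelihood ratio given $\mathcal U$,

$$\begin{aligned}
P(S\mid\mathcal U)&=\rho_nE_0(\cosh V_n;S\mid\mathcal U),\\
2P(S,\text{ leader at $n$ is inferior}\mid\mathcal U)&=\rho_nE_0(e^{-V_n};S\mid\mathcal U)=E(y_n;S\mid\mathcal U).
\end{aligned}\tag{8}$$

Hence $L_n=P(\tau>n)+E(y_\tau;\tau\le n)\le1$, which proves the first assertion. Also

$$\frac{R(\tau,P)}{\Delta E(M)}=\sum_nh_nP(\tau>n)+\sum_n\{1-H(n)\}E(y_n;\tau=n).$$

Insert $1\le x\Lambda_n+(1-x\Lambda_n)^+$ in the first sum. By Lemma 1 below, the right side is at most

$$x+\sum_nh_nE(1-x\Lambda_n)^++\sum_nh_nE(y_n).$$

If $0\le\varphi_n\le1$ and $\sum\varphi_n\le t$, then $E(M)\sum h_n\varphi_n=E\sum_{n<M}\varphi_n\le E(M\wedge t)$. So (7) follows from Lemma 2. □

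**Lemma 1.** *The spending rule satisfies*

$$\sum_{n\geq0}h_nE(\Lambda_n;\tau>n)\le1\qquad\text{and}\qquad\{1-H(n)\}E(y_n;\tau=n)\le h_nE(y_n).$$

**Proof.** Everything in this proof is conditional on $\mathcal U$. Recall that $|k_n|\ge c_n$ on $\{\tau=n\}$, and $|k_n|\le c_n$ on $\{\tau>n\}$.

Put $f_n=P(\tau=n)$ and $s_n=P(\tau>n)$, with $s_{-1}=1$. By (6) and (8), $f_n\ge h_n\rho_ne^{\alpha c_n}/2$. Therefore

$$h_nE(\Lambda_n;\tau>n)\le h_n\rho_ne^{\alpha c_n}s_n\le2f_ns_n\le s_{n-1}^2-s_n^2 .$$

Summation gives the first inequality.

Again by (6) and (8),

$$P_0(\tau>n)\,E(y_n;\tau=n)\le P_0(\tau>n)\,\rho_ne^{-\alpha c_n}h_n\le h_nE(y_n;\tau>n).$$

Add $h_nE(y_n;\tau=n)$ to both ends, and use $1-H(n)=P_0(\tau>n)+h_n$. □

**Interpretation.** The rule removes null probability at a prescribed rate, always from the most extreme paths. If some path survives with a large likelihood ratio, then true probability is being removed quickly. This cannot continue for long, since only one unit is available. No estimate of the boundary $c_n$ is needed.

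**Lemma 2.** *With $x$ and $A$ as in* Theorem 1,

$$I\sum_{n\ge0}E(1-x\Lambda_n)^+\le A\qquad\text{and}\qquad I\sum_{n\ge0}E(y_n)\le\log2 .$$

**Proof.** For $w>0$ let

$$F(w)=\min\{w/2-\log w,\ 1/(2w)\}>0.$$

The first expression minus the second is $\sinh(\log w)-\log w$. So the first gives the minimum for $w\le1$, and the second for $w\ge1$.

The factor $\xi=1+\tanh\alpha Y$ satisfies $E\log\xi=I$ and $E(1/\xi)=1$. By (4), $E(\xi)=1+E\tanh^2\alpha Y\le1+2I$. Bounding $F(w\xi)$ by whichever expression equals $F$ at $w$ gives

$$EF(w\xi)\le F(w)-I(1-w)^+.$$

Take $w=x\Lambda_n$ and sum over $n$. Since $F(x)=A$, the first inequality follows.

For the second, work under the two-point prior, which does not change the law of $y_n$. If the current posterior probability of $P$ is $\pi$, let $\mu(\pi)$ be the mutual information between the unknown state and the next pair. Mutual information is concave in the input distribution, and $\mu(0)=\mu(1)=0$, $\mu(\frac12)=I$. Hence $\mu(\pi)\ge2I\min(\pi,1-\pi)$, which equals $Iy_n$ at time $n$. By the chain rule, the expected informations sum to at most the prior entropy $\log2$. □

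Simons observed numerically that a crude estimate of $E(M)$ does little harm. The following bound of that kind holds for all parameter values and all horizons.

**Corollary 1.** *Let $\tau_N$ be the spending rule designed for a constant horizon $N$. Whatever the actual distribution of $M$,*

$$R(\tau_N,P)\le\frac\Delta I\Big\{\log^+(IN)+2.2+\Big(\frac{E(M)}N-1\Big)^+\Big\},\qquad P\in\mathcal P .$$

**Proof.** Since $y_n\le1$, the sequence $L_n$ is nonincreasing. So $\psi(t)=\int_0^tL_{\lfloor v\rfloor}dv$ is concave and nondecreasing. Since $\tau_N<N$, its slope beyond $N$ is $E(y_{\tau_N})$. By (8) and (5), this slope is at most $N^{-1}\sum E(\rho_n)\le1/(IN)$. Jensen's inequality gives

$$R(\tau_N,P)/\Delta=E\psi(M)\le\psi(N)+\{E(M)-N\}^+/(IN).$$

If $IN<1$, then $\psi(N)\le N<1/I$. Otherwise, bound $\psi(N)$ by (7) with $M\equiv N$ and $x=1/(IN)$, and use $1+\frac12+\log2<2.2$. □

## 4. Comparison with two-point symmetric priors.

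The main result can now be stated.

**Theorem 2.** *For every distribution of $M$ and every $P\in\mathcal P$,*

$$R(\tau,P)\le C(P)\,R^*(P).$$

**Proof.** Fix any rule $\sigma$, and let $r$ be its Bayes risk for the two-point prior. All probabilities concerning $\sigma$ are computed under this prior. One may assume that $\sigma$ chooses the leader, since this minimizes every $L_n$. Put

$$s_n=P(\sigma>n),\qquad q_n=E(y_\sigma;\sigma\le n),\qquad \eta=\lim q_n .$$

Then $L_n=s_n+q_n$ is nonincreasing, with limit at least $\eta$. Thus

$$\Phi(T)=\int_0^T(L_{\lfloor v/J\rfloor}-\eta)\,dv$$

is concave and nondecreasing. With $z=C\eta$, formula (2) becomes

$$Cr=\Delta\,E\{zM+I^{-1}\Phi(CIM)\}. \tag{9}$$

The task is to show $R(\tau,P)\le Cr$. If $z\ge1$, this follows from $R(\tau,P)\le\Delta E(M)$. The same is true if $z=0$, for then $\sigma=\infty$ almost surely and $r=\Delta E(M)$. So suppose $0<z<1$, and note that $\eta\le z/4$.

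Average the two bounds of Theorem 1, with weight $\gamma\in[0,1]$ on (7):

$$R(\tau,P)\le\Delta\,E\{(1-\gamma+\gamma x)M+\gamma I^{-1}(IM\wedge A+IM\wedge\log2)\}.$$

In view of (9), it suffices to find $x\le.15$ and $\gamma$ such that $1-\gamma+\gamma x=z$ and

$$\Phi(Ct)\ge\gamma(t\wedge A+t\wedge\log2)\quad\text{for all }t\ge0.$$

The right side is piecewise linear, has corners at $\log2<A$, and is constant beyond $A$. Since $\Phi$ is concave and nondecreasing, only the corners need to be checked:

$$\Phi(C\log2)\ge2\gamma\log2,\qquad\Phi(CA)\ge\gamma(A+\log2). \tag{10}$$

This is done with Lemma 3 below.

*Case 1: $.15\le z<1$.* Take $x=.15$ and $\gamma=(1-z)/.85$. Then $1.97<A<1.973$, so $CA>6$. Also $1-4\eta\ge1-z=.85\gamma$. Lemma 3(a) gives

$$\Phi(C\log2)\ge1.7\gamma,\qquad\Phi(CA)\ge2.677\gamma .$$

Since $2\log2<1.39$ and $A+\log2<2.667$, (10) holds.

*Case 2: $0<z<.15$.* Take $x=z$ and $\gamma=1$. Again $\Phi(C\log2)\ge1.7$. Put $\lambda=\log(1/x)$, and apply Lemma 3(b) with $t=A$, $\kappa=\lambda+2.5$ and $\eta\le x/4$. The second inequality in (10) follows provided that

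$$\frac x2+\log2+\frac{e^{3/2}}8+\frac{x(\lambda+2.5)}4+\big(e^{1/4}\sqrt x+2x\log2\big)e^{-x/2}+x\Big(\lambda+\frac x2\Big)\le2.5 .$$

Each of the six terms is nondecreasing on $0<x\le.15$. At $x=.15$ they are at most $.075$, $.694$, $.561$, $.165$, $.655$ and $.296$. The total is $2.446$. □

**Lemma 3.** *In the notation of the preceding proof:*

(a) *If $\eta\le\frac14$, then $\Phi(4\log2)\ge2(1-4\eta)$ and $\Phi(6)\ge3.15(1-4\eta)$.*

(b) *For all $\kappa,t>0$,*

$$\Phi(Ct)\ge\kappa-(\kappa+\tfrac12e^{\kappa-1})\eta-(e^{\kappa/2-1}+2\log2)e^{-t}-C\eta t .$$

**Proof.** Let $\Theta=1$ under $P$ and $\Theta=-1$ under $\bar P$. The walk $2\alpha\Theta k_n$ has drift $J$, and the posterior mean of $\Theta$ is $\tanh\alpha k_n$. So Wald's identity gives

$$J\sum_{j<n}s_j=J\,E(\sigma\wedge n)=E\,K(V_{\sigma\wedge n}). \tag{11}$$

Two lower bounds for $K$ will be used. For $V\ge0$ and $y=1-\tanh V$,

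$$K(V)\ge\kappa-(\kappa+\tfrac12e^{\kappa-1})y,\qquad K(V)\ge\kappa-(e^{\kappa/2-1}+2\log2)\operatorname{sech}V. \tag{12}$$

Both come from the inequality $\log w\ge\beta-e^{\beta-1}/w$. For the first, put $g=\tanh V$. Then $K(V)=g\log\{(1+g)/y\}\ge g\log(2g/y)$, and one takes $\beta=\kappa$. For the second, (4) gives

$$K(V)=2\log\cosh V+2i(V)\ge2\log(2\cosh V)-2\log2\cdot\operatorname{sech}V,$$

and one takes $\beta=\kappa/2$.

*Proof of* (a). Take $\kappa=4.2$, for which $\kappa+\frac12e^{\kappa-1}<16.5<4\kappa$. Write $s(T)=s_{\lfloor T/J\rfloor}$ and $\delta(T)=\eta-q_{\lfloor T/J\rfloor}\ge0$, so that $\Phi'=s-\delta$ almost everywhere. Use (11) with $n=\lfloor T/J\rfloor$. On $\{\sigma\le n\}$ apply the first bound in (12), and elsewhere use $K\ge0$. This gives

$$\int_0^Ts\ \ge\ \kappa\{1-s(T)\}-4\kappa\{\eta-\delta(T)\}.$$

Consequently,

$$\kappa\Phi'(T)+\Phi(T)\ge\kappa(1-4\eta)+3\kappa\delta(T)-\int_0^T\delta .$$

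Multiply by $e^{T/\kappa}/\kappa$ and integrate:

$$e^{T/\kappa}\Phi(T)\ge\kappa(1-4\eta)(e^{T/\kappa}-1)+\int_0^T\delta(v)\,(4e^{v/\kappa}-e^{T/\kappa})\,dv .$$

The last integral is nonnegative for $T\le\kappa\log4$. In that range,

$$\Phi(T)\ge4.2\,(1-e^{-T/4.2})(1-4\eta).$$

The coefficient of $1-4\eta$ exceeds $2.02$ at $T=4\log2$. It equals $3.15$ at $T=4.2\log4<6$.

*Proof of* (b). By (8) and (5), $E\operatorname{sech}V_n=E(\rho_n)\le(1-I)^n$. In (11), apply the first bound in (12) on $\{\sigma\le n\}$ and the second on $\{\sigma>n\}$. Since $L_j\ge s_j$,

$$\Phi(Jn)\ge\kappa-(\kappa+\tfrac12e^{\kappa-1})\eta-(e^{\kappa/2-1}+2\log2)(1-I)^n-\eta Jn .$$

Now write $t=I(n+f)$ with $0\le f<1$, so that $Ct=J(n+f)$. The function $\Phi$ is linear between $Jn$ and $J(n+1)$. The linear interpolation of $(1-I)^n$ is $(1-I)^n(1-fI)\le e^{-t}$. This proves (b). □

Theorem 2 makes precise the sense in which two-point priors govern the general problem.

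**Corollary 2.** *In Simons's model, let $G$ be any exchangeable prior for the success probabilities, and let $B(G)$ be its Bayes risk. For every distribution of $M$,*

$$\int R^*\,dG\ \le\ B(G)\ \le\ \int R(\tau,\cdot)\,dG\ \le\ \int C\,R^*\,dG, \tag{13}$$

*where the integrands are zero on the diagonal. In particular, the Bayes risk of $\tau$ is at most $4.85\,B(G)$, simultaneously for all exchangeable priors that confine the odds ratio to $[1/10,10]$.*

**Proof.** By exchangeability, the Bayes risk of any rule $\sigma$ equals $\int\frac12\{R(\sigma,P)+R(\sigma,\bar P)\}\,dG$. This gives the first inequality. The rest follows from Theorem 2 and the monotonicity of $C$ in $|\alpha|$. □

The factor cannot be improved, even for geometric horizons.

**Theorem 3.** *Let $\Gamma$ be a finite function on a class $\mathcal P'\subset\mathcal P$. Suppose that, for each geometric horizon, some rule satisfies $R(\sigma,P)\le\Gamma(P)R^*(P)$ for all $P\in\mathcal P'$.*

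(a) *If $\mathcal P'=\mathcal P$, then $\Gamma(P)\ge C(P)$ for every $P$.*

(b) *If $\mathcal P'$ is Simons's model, then $\Gamma\ge4$ at every point. If, in addition, $\Gamma$ depends only on $\alpha$, then $\Gamma(\alpha)\ge C(\alpha)$ for every $\alpha\ne0$.*

*Moreover, in* (13) *the ratio $B(G)/\int CR^*dG$ can be made arbitrarily close to 1 with a four-point prior and a geometric horizon.*

**Proof.** Suppose $P,Q\in\mathcal P'$ favor opposite treatments, and let $D=E_P\log(dP/dQ)$. Lemma 4 below shows that $\Gamma(P)\ge J/D$.

For (a), define $Q$ by $dQ/dP_0=e^{-\varepsilon Y}/\cosh\varepsilon Y$. Then $Q\in\mathcal P$, and

$$D=I+E(\varepsilon Y+\log\cosh\varepsilon Y)\to I\quad\text{as }\varepsilon\downarrow0.$$

For (b), let $P$ have success probabilities $a>b$. Give $Q$ the success probabilities $\frac12(a+b)-\varepsilon$ and $\frac12(a+b)+\varepsilon$. Put $u_1=\frac12\log(a/b)$ and $u_2=\frac12\log\{(1-b)/(1-a)\}$. Direct calculation gives, as $\varepsilon\downarrow0$,

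$$J=(a+b)K(u_1)+(2-a-b)K(u_2),\qquad D\to I'=(a+b)\,i(u_1)+(2-a-b)\,i(u_2).$$

So $\Gamma(P)\ge J/I'\ge4$ by (4). Now let $a,b\to0$ with $\alpha$ fixed. Then $u_1\to\alpha$ and $u_2=O(a)$, so the terms in $u_2$ are $O(a^2)$. Hence $J/I'\to C(\alpha)$.

For the last assertion, the same limit supplies $P$ and $Q$ in Simons's model with $D/I$ as close to 1 as desired. Let $G$ give mass $(1-w)/2$ to each of $P,\bar P$, and mass $w/2$ to each of $Q,\bar Q$. Let $m=E(M)\to\infty$. By (13) and Lemma 4, a rule with Bayes risk at most $B(G)+1$ has risk $O(\log m)$ at all four points. Another application of Lemma 4 gives

$$\liminf\frac{B(G)}{\log m}\ge(1-w)\frac{\Delta(P)}D,\qquad\limsup\frac{\int CR^*dG}{\log m}\le(1-w)\frac{\Delta(P)}{I(P)}+w\frac{\Delta(Q)}{I(Q)}.$$

It remains to take $w$ small. □

The last lemma uses the standard change-of-measure argument of Lai and Robbins (1985). Garivier, Kaufmann and Lattimore (2016) give the fixed-horizon normal case.

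**Lemma 4.** *Let $M$ be geometric with mean $m\to\infty$. Then $\limsup R^*(P)/\log m\le\Delta/J$. If $P$ and $Q$ favor opposite treatments, $D<\infty$, and the rules $\sigma=\sigma_m$ have risk $O(\log m)$ at both $P$ and $Q$, then*

$$\liminf R(\sigma,P)/\log m\ge\Delta/D.$$

**Proof.** Stop as soon as $2V_n\ge\log m$. On stopping, $y_n\le2/m$. By the elementary renewal theorem, the expected stopping time is at most $\{1+o(1)\}J^{-1}\log m$. This proves the first assertion.

For the second, take $n=\lceil\log^2m\rceil$. Then $P(M\ge n)\to1$ and $E(M-n)^+\sim m$. By (2),

$$R(\sigma,P)/\Delta\ge P(M\ge n)\,E(\sigma\wedge n)+2E(M-n)^+P(\sigma\le n,\text{ wrong choice}),$$

and similarly for $Q$. In particular, $P(\sigma>n)\le E(\sigma\wedge n)/n\to0$. Let $S$ be the event that the treatment favored by $P$ is chosen by time $n$. Then $P(S)\to1$ and $Q(S)=O(m^{-1}\log m)$. Wald's identity and the data-processing inequality give

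$$D\,E(\sigma\wedge n)\ge P(S)\log\{1/Q(S)\}-\log2\geq\{1+o(1)\}\log m.\qquad\square$$

## 5. Brownian responses.

In the continuous version of the model, one observes $k_t=\alpha t+W_t$, where $W$ is a standard Brownian motion. The horizon is real-valued, $\Delta=|\alpha|$, and the sum in (2) becomes an integral. Let $P_0$ now denote the law with $\alpha=0$.

Anulova (1980) proved the following. For every distribution on $(0,\infty)$, there is a lower semicontinuous function $c$, with values in $[0,\infty]$, such that $\inf\{t>0:|W_t|\ge c(t)\}$ has that distribution. Apply this to the density $h(t)=P(M>t)/E(M)$. The spending rule is $\tau=\inf\{t>0:|k_t|\ge c(t)\}$, with the leader chosen on stopping.

**Theorem 4.** *In the Brownian model, $R(\tau,\alpha)\le4R^*(\alpha)$ for every $\alpha$ and every distribution of $M$. No smaller constant is attainable, by any rules, for all $\alpha$ and all exponential horizons. The Bayes risk of $\tau$ is at most four times the optimum for every symmetric prior.*

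**Proof.** Here $J=2\alpha^2$, $I=\alpha^2/2$, $\rho_t=e^{-It}$ and $\Lambda_t=\rho_te^{\alpha k_t}$. Thus $C=4$, and (8) holds without conditioning.

By lower semicontinuity $|k_\tau|\ge c(\tau)$, while $|k_t|<c(t)$ for $0<t<\tau$. So, under $P$, the time $\tau$ has a density satisfying $f(t)\ge h(t)\rho_te^{\alpha c(t)}/2$. Also $E(y_\tau;\tau\in dt)\le h(t)\rho_te^{-\alpha c(t)}dt$. As in Lemma 1,

$$\int h(t)E(\Lambda_t;\tau>t)\,dt\le\int2f(t)P(\tau>t)\,dt\le1$$

and

$$\{1-H(t)\}E(y_\tau;\tau\in dt)\le h(t)E(y_t)\,dt.$$

The function $F$ of Lemma 2 is positive and twice continuously differentiable. By Itô's formula, the drift of $F(w)$ at $w=x\Lambda_t$ is

$$I\{2wF'(w)+w^2F''(w)\}=-I(1-w)^+.$$

Localization gives $I\int E(1-x\Lambda_t)^+dt\le A$. Moreover, $I\int E(y_t)\,dt=2I\int P(k_t<0)\,dt=\frac12<\log2$. Hence Theorem 1 holds.

Identity (11) holds at all real times, and $E\operatorname{sech}V_t=e^{-It}$. So Lemma 3 and Theorem 2 follow as before, with the integer parts and the interpolation omitted. The proof of Lemma 4 applies to exponential horizons. If $Q$ has drift $-\varepsilon$, then $J/D=4\alpha^2/(\alpha+\varepsilon)^2\to4$, which proves sharpness. The last assertion follows as in Corollary 2. □

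## 6. Concluding comments.

Simons's expectation about two-point priors is correct in a precise sense. By (13), they determine the Bayes risk of any exchangeable prior, for any horizon, to within the factor $C$. The proof of Theorem 3 shows the limit of this principle. For a long horizon, a very small contamination of a two-point prior can raise the Bayes risk by nearly the whole factor.

The results also connect two ways of designing a trial. Spending functions are ordinarily chosen to control the probability of a false positive, and Bayes rules to benefit the patient population. With the spending function $H$, an exact significance test serves the second purpose with the best guarantee available to a prior-free rule.

Some questions remain. For independent dichotomous responses, $C(\alpha)$ is sharp as a function of the odds ratio. If the factor may depend on $a$ and $b$ separately, the results here only place it between $J/I'$ and $C(\alpha)$. At $(.6,.4)$ these are 4.03 and 4.11. The proofs also use the independence of $M$ from the treatment effects, and they do not cover a separate cost of sampling.

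## References

Anscombe, F. J. (1963). Sequential medical trials. *J. Amer. Statist. Assoc.* **58** 365–383.

Anulova, S. V. (1980). On Markov stopping times with a given distribution for a Wiener process. *Theory Probab. Appl.* **25** 362–366.

Chernoff, H. and Petkau, A. J. (1981). Sequential medical trials involving paired data. *Biometrika* **68** 119–132.

Garivier, A., Kaufmann, E. and Lattimore, T. (2016). On explore-then-commit strategies. *Advances in Neural Information Processing Systems* **29**. arXiv:1605.08988.

Jobjörnsson, S. and Christensen, S. (2018). Anscombe's model for sequential clinical trials revisited. *Sequential Analysis* **37**. arXiv:1712.05547.

Lai, T. L., Levin, B., Robbins, H. and Siegmund, D. (1980). Sequential medical trials. *Proc. Natl. Acad. Sci. USA* **77** 3135–3138.

Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Adv. in Appl. Math.* **6** 4–22.

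Lan, K. K. G. and DeMets, D. L. (1983). Discrete sequential boundaries for clinical trials. *Biometrika* **70** 659–663.

Mehta, C. R., Patel, N., Senchaudhuri, P. and Tsiatis, A. (1994). Exact permutational tests for group sequential clinical trials. *Biometrics* **50** 1042–1053.

Sellke, M. and Valiant, G. (2026). Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389.

Simons, G. *A random horizon model for sequential clinical trials*. Technical report, University of North Carolina.
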